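# The Steepest Descent Method for Forward-Backward SDEs Fails in Dimension Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cvitanić and Zhang solve one-dimensional forward-backward SDEs by steepest descent on the mean square terminal mismatch $V$. Their proof rests on an inequality $\|\nabla V\|^2\ge cV$, valid for any strength of coupling. We determine what survives when the forward component has dimension $d\ge2$. We work in continuous time, with no drift, no generator, a scalar backward component, and smooth, bounded, uniformly nondegenerate coefficients. Let $\kappa$ be the coupling constant formed from the horizon and the Lipschitz constants. The best uniform value of $c$ is $2(1-\kappa)_+^2$. Critical points other than the solution can occur if and only if $\kappa>1$, and they can be strict local minima in the supremum norm. We also construct equations on which the method, started at the origin with steps below an explicit bound, stays arbitrarily far from the solution forever. This happens for $\kappa$ arbitrarily close to $1$ if $d\ge3$, and to $2$ if $d=2$.

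**Keywords:** Forward-backward SDEs, steepest descent method, spurious local minima, tangential motion, Malliavin calculus.

**Mathematics Subject Classification.** Primary: 60H35; Secondary: 60H10, 60H07, 65C30.

## 1 Introduction

Consider the Forward-Backward SDE (FBSDE)

$$
X_t=x+\int_0^t\sigma(s,X_s,Y_s)\,dW_s,\qquad Y_t=g(X_T)-\int_t^T Z_s\,dW_s, \tag{1.1}
$$

where $X$ and the Brownian motion $W$ are $d$-dimensional and $Y$ is scalar. The following assumption, under which (1.1) is uniquely solvable for every $T$ and $d$ (see [16], [10]), is in force throughout.

**Assumption 1.1** *The functions $\sigma,g$ are of class $C_b^\infty$ (bounded, with bounded derivatives of all orders), and $\sigma\sigma^\top$ is uniformly positive definite.*

Cvitanić-Zhang [9] treat $(Y_0,Z)$ as a control $(y,z)$ and run both equations forward. We identify the control isometrically with $\xi=y+\int_0^Tz_t\,dW_t\in L^2(\mathcal F_T)$. With $E_t\triangleq E\{\cdot|\mathcal F_t\}$, the state and the cost are

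$$
Y_t=E_t\xi,\qquad X_t=x+\int_0^t\sigma(s,X_s,Y_s)\,dW_s,\qquad V(\xi)\triangleq\tfrac12E|\xi-g(X_T)|^2. \tag{1.2}
$$

The method of [9] starts at $\xi_0=0$ and iterates

$$
\xi_{k+1}=\xi_k-\lambda_k\nabla V(\xi_k). \tag{1.3}
$$

For $d=1$, also with a generator $f(t,x,y)$, it reaches any accuracy in polynomially many steps. The reason is [9, Lemma 2.3], which gives

$$
\|\nabla V(\xi)\|^2\ge cV(\xi)\quad\text{for all }\xi. \tag{1.4}
$$

Here $\|\cdot\|$ is the $L^2$ norm, and $c>0$ depends only on $T$ and the Lipschitz constants. The stated long-term goal of [9] is to treat high dimensions.

Inequality (1.4) comes from Zhang's well-posedness theorem for FBSDEs with random coefficients [18]. In [19] that theorem is extended to vector-valued $Y$, and the case of vector-valued $X$ is left open. In that case well-posedness is known on short horizons; see Antonelli [4] and Hu-Ren-Touzi [14]. The familiar examples of ill-posedness, such as those in Fromm-Imkeller [12], use a coupled drift or a $Z$-dependent diffusion, and (1.1) has neither.

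The same cost underlies the deep BSDE method of E-Han-Jentzen [11]. Han-Long [13], under weak coupling, and Bender-Flierl [5], under smoothness assumptions that allow strong coupling, prove that a small cost implies a small error. Such estimates do not say whether descent makes the cost small. Andersson-Andersson-Oosterlee [2], [3] report numerical failures of another type, in which a small discretized cost comes with a large error. Cheng-Li-Xiong [6] argue that differentiating through the forward path destabilizes training, and they remove that part of the gradient. We know of no earlier proof that $V$ can have a non-optimal critical point under Assumption 1.1.

In this paper we show that the restriction to $d=1$ in [9] is essential, and we locate the coupling at which (1.4) breaks down. Matrices carry the Frobenius norm and inner product $\langle\cdot,\cdot\rangle$. Let $L_x,L_y$ be the Lipschitz constants of $\sigma$ in $x$ and $y$, let $L_g$ be that of $g$, and set

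$$
\kappa\triangleq\sqrt T\,(L_x+L_yL_g).
$$

**Theorem 1.2** *Let $d\ge2$ and $\kappa_0>0$.*

*(i) The largest $c$ for which (1.4) holds for all coefficients with $\kappa\le\kappa_0$ is $2(1-\kappa_0)_+^2$.*

*(ii) If $\kappa\le1$, then $\nabla V(\xi)=0$ implies $V(\xi)=0$.*

*(iii) If $\kappa_0>1$, there are coefficients with $\kappa\le\kappa_0$ and a bounded critical point $\xi^*$ such that $V(\xi^*+h)>V(\xi^*)>0$ for all $h\neq0$ with $\|h\|_\infty$ small enough.*

The second theorem shows that such minima can capture the algorithm from its prescribed starting point.

**Theorem 1.3** *Let $d\ge3$ and $\kappa_0>1$, or $d=2$ and $\kappa_0>2$. There exist coefficients $(\sigma,\gamma)$ with $\kappa\le\kappa_0$ and constants $R,r_0,\mu,M_0>0$ with the following property. For each $M\ge M_0$, the cost associated with $g\triangleq\gamma-M$ has a critical point $\xi^*$ satisfying*

$$
V(\xi^*+h)\ge V(\xi^*)+\tfrac25\|h\|^2\quad\text{whenever }\|h\|_\infty\le r_0. \tag{1.5}
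$$

*If $\xi_0=0$ and $0<\lambda_k\le(1+\mu M)^{-1}$, the iterates (1.3) satisfy, for all $k$,*

$$
\|\xi_k-\xi^*\|^2\le\exp\Big(-\frac12\sum_{j<k}\lambda_j\Big)\|\xi_0-\xi^*\|^2, \tag{1.6}
$$

$$
V(\xi_k)\ge\tfrac12(M-2R)^2>0,\qquad |E\xi_k-Y_0|\ge M-2R, \tag{1.7}
$$

*where $Y_0$ is the initial value of the solution of (1.1). The same holds for every $\xi_0$ with $\|\xi_0\|_*\le r_0$, where $\|\cdot\|_*$ is the norm (4.4).*

The constant $M$ changes neither the derivatives of the coefficients nor their nondegeneracy. For a target accuracy $\varepsilon$, the steps prescribed in [9, (2.23)] are at most a constant times $\varepsilon$, so the theorem covers them for all small $\varepsilon$. Thus [9, Theorem 2.5] does not extend to $d=2$ with any rate.

We do not treat time discretization, or steps large enough to jump out of the trap. For $d=2$ and $1<\kappa_0\le2$ we obtain a spurious minimum, but we do not show that it attracts the origin. The nondegeneracy constants and higher derivatives of our examples are not uniform as $\kappa_0$ approaches the thresholds.

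Three ideas are borrowed. The first is *tangential motion*, a planar martingale with deterministic modulus, which is extremal in the control problems of Larsson-Ruf [15] and Cox-Robinson [8]. The second is that small ripples in an energy can pin a gradient flow, as in Abeyaratne-Chu-James [1]. The third is to bound the $Z$-component of a BSDE through Malliavin derivatives, as in Cheridito-Nam [7].

In §2 we treat weak coupling and explain the mechanism. Theorem 1.2 is proved in §3. In §4 we reduce Theorem 1.3 to a condition on a heat equation, and in §5 we construct terminal functions that satisfy it.

## 2 The Control Problem

Let $\{\mathcal F_t\}$ be the augmented filtration of $W$. Translating space and rescaling time preserve $\kappa$ and $V$, so from now on $x=0$ and $T=1$. Unless stated otherwise, $(X,Y)$ is the state (1.2). We write $h_t\triangleq E_th$.

### 2.1 Weak Coupling

The derivative of $X$ in a direction $h\in L^2(\mathcal F_1)$ solves

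$$
\nabla X_t=\int_0^t[\sigma_x\nabla X_s+\sigma_yh_s]\,dW_s .
$$

Put $\mathcal Gh\triangleq g_x(X_1)\cdot\nabla X_1$ and $r\triangleq\xi-g(X_1)$. The Gâteaux gradient of $V$ is $\nabla V=r-\mathcal G^*r$. As in [9], introduce the adjoint BSDE

$$
\tilde Y_t=r\,g_x(X_1)+\int_t^1\sigma_x^*\tilde Z_s\,ds-\int_t^1\tilde Z_s\,dW_s,\qquad(\sigma_x^*Z)_i\triangleq\langle\sigma_{x_i},Z\rangle. \tag{2.1}
$$

Itô's formula for $\tilde Y\cdot\nabla X$ gives

$$
\nabla V(\xi)=r-\int_0^1\langle\sigma_y,\tilde Z_t\rangle\,dt. \tag{2.2}
$$

In the notation of [9, (2.5)] this is $\bar Y_0+\int_0^1\bar Z_t\,dW_t$, so (1.3) is indeed the iteration of that paper.

**Lemma 2.1** *If $\kappa\le1$, then $\|\nabla V\|^2\ge2(1-\kappa)^2V$, and $V$ vanishes at every critical point.*

*Proof. Step 1.* This step is the usual contraction estimate. If $L_yL_g=0$, then $\mathcal G=0$ and both claims are clear. Otherwise $L_x<1$. Since $\nabla X$ is a martingale,

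$$
\|\nabla X_1\|\le L_x\|\nabla X_1\|+L_y\Big(\int_0^1\|h_t\|^2dt\Big)^{1/2}.
$$

Also $L_yL_g/(1-L_x)\le\kappa$. Hence

$$
\|\mathcal Gh\|\le L_g\|\nabla X_1\|\le\kappa\Big(\int_0^1\|h_t\|^2dt\Big)^{1/2}\le\kappa\|h\|. \tag{2.3}
$$

This proves the inequality, and also the second claim when $\kappa<1$.

*Step 2.* Let $\kappa=1$ and suppose $\mathcal G^*r=r\ne0$. Since $\|\mathcal G\|\le1$, we have $\mathcal Gr=r$, so equality holds throughout (2.3) for $h=r$. The last equality makes $r$ measurable with respect to $\mathcal F_{0+}$, hence a nonzero constant. Then $\nabla X_1\neq0$ a.s., and the first equality gives $|g_x(X_1)|=L_g$ a.s.

As $g$ is bounded, the open set $\{|g_x|<L_g\}$ contains a point $x_0$. By Girsanov's theorem, $X$ has drift $-n(X-x_0)$ under an equivalent measure; the theorem applies because $\sigma^{-1}$ is bounded and $X$ has Gaussian tails. Under that measure $E|X_1-x_0|^2\le e^{-2n}|x_0|^2+C/n$. Thus the law of $X_1$ charges every neighborhood of $x_0$, a contradiction. ■

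### 2.2 Tangential Motion

For $\varepsilon>0$ denote

$$
a(t)\triangleq(t+\varepsilon)^{-1/2},\qquad\Lambda(t)\triangleq\exp\Big(-\frac12\int_t^1a^2ds\Big)=\sqrt{\frac{t+\varepsilon}{1+\varepsilon}},\qquad\text{so that }a\Lambda=(1+\varepsilon)^{-1/2}. \tag{2.4}
$$

**Example 2.2** Let $B_t=\int_0^ta\,dW^1$ and $\Gamma_t=\Lambda(t)(\cos B_t,\sin B_t)$. Then $|\Gamma_1|=1$ and $d\Gamma=\zeta\,dW^1$ with $|\zeta|^2=(1+\varepsilon)^{-1}$. Consider the linear FBSDE

$$
X_t=(1+\varepsilon)\int_0^tY_s\zeta_s\,dW^1_s,\qquad Y_t=1+\Gamma_1\cdot X_1-\int_t^1Z_s\,dW_s .
$$

It has no square integrable solution, because a solution would satisfy $Y_0=1+\int_0^1EY_s\,ds=1+Y_0$. So the driftless case of the theorem in [18], [19] fails for planar $X$, with coupling constant $\sqrt{1+\varepsilon}$.

Our task is to produce this degeneracy at a critical point of a well-posed Markovian equation, and then to make it stable. The following remark shows that stability cannot come from an energy barrier in $L^2$.

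**Remark 2.3** *Every local minimizer of $V$ in $L^2$ is global.* Indeed, let $V(\hat\xi)=0<V(\xi)$. Take events $A_n\in\mathcal F_{1/n}$ of probability $p$, and set $\xi^n=\hat\xi1_{A_n}+\xi1_{A_n^c}$. By stability of SDEs on $[1/n,1]$, we have $X_1^n-\hat X_11_{A_n}-X_11_{A_n^c}\to0$ in $L^2$. Since $\mathcal F_{0+}$ is trivial, $V(\xi^n)\to(1-p)V(\xi)$ and $\|\xi^n-\xi\|^2\to p\|\hat\xi-\xi\|^2$. Now take $p$ small.

### 2.3 Prescribing a Drift

Let $\gamma\in C_b^\infty(\mathbb R^d)$, and let $\sigma_0(t)$ be a smooth invertible matrix function. Denote

$$
v(t,x)\triangleq E\gamma\Big(x+\int_t^1\sigma_0\,dW\Big),\qquad\Theta\triangleq v_{xx}\sigma_0,\qquad\rho(t)\triangleq\inf_x|\Theta(t,x)|. \tag{2.5}
$$

The function $\rho$ is continuous. For $d=1$ it vanishes identically, because $v_x$ is bounded. For $d\ge2$ it need not vanish.

**Lemma 2.4** *Let $I$ be a compact subset of $\{\rho>0\}$. For $t$ near $I$ and $|q|$ small there is a uniformly nondegenerate matrix function $\Sigma(t,x,q)$ of class $C_b^\infty$ such that $\Sigma(t,x,0)=\sigma_0(t)$ and*

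$$
v_t+\tfrac12\operatorname{tr}(\Sigma\Sigma^\top v_{xx})=q,\qquad|\Sigma_q|\le\frac{1+C|q|}{\rho(t)},\qquad|\Sigma-\sigma_0|+|\Sigma_x|+|\Sigma_{xx}|\le C|q|. \tag{2.6}
$$

*Proof.* Put $\hat\Theta=\Theta/|\Theta|^2$ and $\beta=\operatorname{tr}(\hat\Theta^\top v_{xx}\hat\Theta)$. For $\Sigma=\sigma_0+s\hat\Theta$, the equation in (2.6) reads $s+\beta s^2/2=q$. Take $s=2q/(1+\sqrt{1+2\beta q})$, so that $s_q=(1+2\beta q)^{-1/2}$. The estimates follow. ■

## 3 A Spurious Minimum in the Plane

Theorem 1.2 will follow from one construction.

**Theorem 3.1** *Let $d\ge2$, $0<\alpha\le1$ and $\kappa_0>\alpha$. There is $\bar\ell>0$ such that, for all large $M$, some coefficients with $\kappa\le\kappa_0$ and some bounded control $\xi^*$ satisfy*

$$
|\xi^*-g(X_1^*)-M|=\bar\ell,\qquad\nabla V(\xi^*)=(1-\alpha)M.
$$

*If $\alpha=1$, then $\xi^*$ is a strict local minimizer of $V$ in $L^\infty$.*

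*Proof.* We take $d=2$. For larger $d$, append the coordinates $X^i=W^i$, $i\geq 3$; nothing below changes. Fix a small $\varepsilon>0$ and set

$$
\gamma(x)\triangleq\sin x_1+\varepsilon(\varepsilon+\sin x_1)\sin\frac{x_2}\varepsilon,\qquad g\triangleq\gamma-M,\qquad\sigma_0(t)\triangleq\operatorname{diag}(a(t),\varepsilon^2).
$$

Then $|\gamma|\le2$, $L_g\le1+2\varepsilon$, and

$$
v=\Lambda\sin x_1+\varepsilon e^{-\varepsilon^2(1-t)/2}(\varepsilon+\Lambda\sin x_1)\sin\frac{x_2}\varepsilon .
$$

If $v_{x_1x_1}=0$, then $\sin x_1=0$, and then $v_{x_1x_2}$ and $v_{x_2x_2}$ cannot both vanish. By periodicity, $\rho>0$ on $[0,1]$.

Let $t_1=1-3\varepsilon$, $t_2=1-2\varepsilon$, $t_3=1-\varepsilon$. We modify $\sigma_0$ on compact subsets of $(t_1,t_2)$, $(t_3,1)$ and $(0,t_1)$, in that order. On $[0,t_1]$ the state of $\xi^*$ will be $Y^*=0$ and $X^*=\int\sigma_0\,dW$.

*Step 1. We steer the second coordinate.* Divide $[t_1,t_2]$ into consecutive intervals $J_1,J_1',\dots,J_n,J_n'$. Let $b\ge0$ be smooth and supported in the interiors of the $J_i$, with $\int_{J_i}b^2dt\ge\varepsilon^2$. Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\frac14,\frac14]$ and to $0$ outside $[-\frac12,\frac12]$. On $[t_1,t_2]$ put

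$$
\sigma\triangleq\operatorname{diag}\big(a(t),\ \varepsilon^2+b(t)\varphi(y/\ell)\big),
$$

where $\ell\ge4$ is so large that the Lipschitz constant in $y$ is at most $\varepsilon$.

We define the martingale $Y^*$ successively on these intervals. Call round $i$ a success if $Y^*=0$ on $J_i$ and $\cos(X^{*,2}/\varepsilon)\ge1-\varepsilon$ at the right end of $J_i$. In that case, on $J_i'$, let $Y^*_t$ be $\ell$ times the conditional expectation of the sign of the increment of $W^2$ over $J_i'$. At all other times keep $Y^*$ constant. Thus $Y^*\in\{0,\pm\ell\}$ on each $J_i$, and a success switches off the extra noise permanently. After $t_2$ let $dX^*=\sigma_0\,dW$.

If $Y^*=0$ on $J_i$, then $X^{*,2}/\varepsilon$ receives a Gaussian increment of variance at least $1$. The conditional probability of success is therefore bounded below by a positive number depending only on $\varepsilon$. Choose $n$ so that all rounds fail with conditional probability at most $\varepsilon$. After a success, $X^{*,2}/\varepsilon$ has volatility $\varepsilon$. Hence

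$$
E_{t_1}\cos(X_1^{*,2}/\varepsilon)\ge(1-\varepsilon)(1-2\varepsilon)-\varepsilon\ge1-4\varepsilon. \tag{3.1}
$$

*Step 2. We complete the control.* Let $\bar\ell\triangleq\ell+3$, so that $|Y^*_{t_2}-v(t_2,X^*_{t_2})|<\bar\ell$. Comparing $W^2_{t_3}-W^2_{t_2}$ with a suitable $\mathcal F_{t_2}$-measurable threshold, we obtain an $\mathcal F_{t_3}$-measurable $\Delta\in\{\pm\bar\ell\}$ with $E_{t_2}\Delta=Y^*_{t_2}-v(t_2,X^*_{t_2})$. Define

$$
\xi^*\triangleq\gamma(X_1^*)+\Delta .
$$

Then $E_t\xi^*=Y^*_t$ for $t\le t_2$, and $E_t\xi^*=v(t,X_t^*)+\Delta$ for $t\ge t_3$.

Take $0\le\hat\theta\in C_c^\infty(t_3,1)$ with integral $1$. Take $Q\in C_c^\infty(\mathbb R)$ with $\|Q\|_{C^1}=O(1/M)$ and

$$
Q(\pm\bar\ell+w)=w\log(1\pm\bar\ell/M)\quad\text{for }|w|\le5 .
$$

On $[t_3,1]$ put

$$
\sigma\triangleq\Sigma\big(t,x,\hat\theta(t)Q(y-v(t,x))\big).
$$

For large $M$ this is well defined, with Lipschitz constants at most $\varepsilon$. Along $\xi^*$ it equals $\sigma_0$, as required.

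*Step 3. We insert the tangential motion.* Note that $X^{*,1}=\int a\,dW^1$, while $X^{*,2}$ depends only on $W^2$. For $t\le t_1$, the conditional expectations given $\mathcal F_t$ of $\sin(X_1^{*,2}/\varepsilon)$ and $\cos(X_1^{*,2}/\varepsilon)$ are functions $S_1,S_2$ of $(t,X_t^{*,2})$. They are Gaussian convolutions of bounded functions, hence of class $C_b^\infty$ for $t$ in compact subsets of $[0,t_1)$. By independence,

$$
\Gamma_t\triangleq E_t\gamma_x(X_1^*)=\big((1+\varepsilon S_1)\Lambda\cos X_t^{*,1},\ (\varepsilon+\Lambda\sin X_t^{*,1})S_2\big).
$$

The $dW^1$-integrand of $\Gamma$ is $\zeta(t,X_t^*)$, where

$$
\zeta\triangleq a\Lambda\,\big(-(1+\varepsilon S_1)\sin x_1,\ S_2\cos x_1\big).
$$

By (2.4) and (3.1), $|\zeta|\ge1-5\varepsilon$. Put $\nu\triangleq\zeta/|\zeta|^2$.

Choose $\theta\in C_c^\infty(0,t_1)$ with $0\le\theta\le\alpha/(1-4\varepsilon)$ and $\int\theta\,dt=\alpha$. On $[0,t_1]$, obtain $\sigma$ by adding $\theta(t)\chi(y)\nu(t,x)$ to the first column of $\sigma_0$. Here $\chi\in C_b^\infty$ satisfies

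$$
\chi(y)=y-\mu y^2\ \text{ near }0,\qquad|\chi'|\le1+\varepsilon,
$$

and $\sup|\chi|$ is so small that $\sigma$ is uniformly nondegenerate and $\varepsilon$-Lipschitz in $x$. Such a $\chi$ exists for every $\mu>0$. Since $\chi(0)=0$, the state of $\xi^*$ is unchanged. Altogether $\kappa\le\alpha+O(\varepsilon)$, which is at most $\kappa_0$ for small $\varepsilon$.

*Step 4. We expand $V$.* Let $\|h\|_\infty\le1$ be so small that $\chi(h_t)=h_t-\mu h_t^2$. Let $(X,Y)$ be the state of $\xi^*+h$, and denote

$$
U\triangleq X-X^*,\qquad|h|_\theta^2\triangleq E\int_0^1\theta h_t^2\,dt .
$$

The constants implied in $O(\cdot)$ below do not depend on $\mu$, $\chi$ or $h$.

On $[0,t_1]$ we have $dU=\theta\chi(h_t)\nu(t,X_t)\,dW^1$, so $\|U_t\|=O(|h|_\theta)$. On $[t_1,t_3]$ the process $U$ is constant, since $\varphi(Y/\ell)=\varphi(Y^*/\ell)$ on each $J_i$. Moreover $E_{t_1}v_x(t_3,X^*_{t_3})=\Gamma_{t_1}$, and $\nu(t,X_t)\cdot\zeta(t,X_t^*)=1+O(|U_t|)$ on the support of $\theta$. Taylor's formula and the Itô isometry give

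$$
\begin{aligned}
E\{v(t_3,X_{t_3})-v(t_3,X^*_{t_3})\}&=E\{\Gamma_{t_1}\cdot U_{t_1}\}+O(|h|_\theta^2)\\
&=E\int_0^{t_1}\theta\chi(h_t)\,dt+O(|h|_\theta^2)\\
&=\alpha Eh-(\mu+O(1))|h|_\theta^2 .
\end{aligned} \tag{3.2}
$$

For $t\ge t_3$ let

$$
w_t\triangleq Y_t-v(t,X_t)-\Delta=h_t-v(t,X_t)+v(t,X_t^*).
$$

Then $|w_t|\le5$. By (2.6), $w$ has drift $-\hat\theta(t)\log(1+\Delta/M)\,w_t$. Consequently

$$
w_t=(1+\Delta/M)^{\int_t^1\hat\theta\,ds}\,E_tw_1, \tag{3.3}
$$

and in particular $E\{(M+\Delta)w_1\}=M\,Ew_{t_3}$. The terminal mismatch of $\xi^*+h$ is $M+\Delta+w_1$. Using (3.2), we conclude that

$$
V(\xi^*+h)-V(\xi^*)=(1-\alpha)M\,Eh+M(\mu+O(1))|h|_\theta^2+\tfrac12\|w_1\|^2. \tag{3.4}
$$

Since $\|w_1\|\le C\|h\|$ and bounded variables are dense in $L^2$, this shows $\nabla V(\xi^*)=(1-\alpha)M$.

Finally let $\alpha=1$, and fix $\mu$ so large that $\mu+O(1)\ge1$. Then (3.4) is nonnegative. If it vanishes, then $U=0$ on $[0,t_3]$, and $w=0$ on $[t_3,1]$ by (3.3). Hence $X=X^*$ and $h=w_1=0$. ■

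*Proof of Theorem 1.2.* Lemma 2.1 gives (ii) and the lower bound for $c$ in (i). Theorem 3.1 with $\alpha=1$ gives (iii). For $\alpha<\min(\kappa_0,1)$, the same theorem shows that any admissible $c$ satisfies

$$
c\le\frac{2(1-\alpha)^2M^2}{(M-\bar\ell)^2}.
$$

Let $M\to\infty$, and then let $\alpha\uparrow\min(\kappa_0,1)$. ■

## 4 Trapping the Iteration

In this section we prove the following criterion.

**Theorem 4.1** *Let $\gamma,\sigma_0,\rho$ be as in (2.5), and assume $K\int_0^1\rho\,dt>1$. For every $\varepsilon>0$ there is $\sigma$ satisfying Assumption 1.1, with*

$$
L_y\le K,\qquad L_x+\sup|\sigma-\sigma_0|\le\varepsilon,
$$

*for which (1.5)–(1.7) hold as stated in Theorem 1.3, with suitable $R,r_0,\mu,M_0$.*

### 4.1 The Coefficients

Choose $K'<K$ and $\theta\in C_c^\infty(0,1)$, supported in $\{\rho>0\}$, with $0\le\theta\le K'\rho$ and $\int\theta\,dt=1$. Denote

$$
m(t)\triangleq\int_t^1\theta\,ds,\qquad Ah\triangleq\int_0^1\theta(t)h_t\,dt,\qquad|h|_\theta^2\triangleq E\{hAh\}=E\int_0^1\theta h_t^2\,dt\le\|h\|^2,
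$$

$$
C_0\triangleq\sup|\sigma_0|+1,\qquad R_0\triangleq\|\gamma\|_\infty+L_\gamma C_0,\qquad R\triangleq2R_0+2.
$$

For sufficiently small $\mu>0$ there is $p\in C_b^\infty(\mathbb R)$ with

$$
p(y)=y-\tfrac\mu2y^2\ \text{ for }|y|\le R+1,\qquad\sup|p'|<\min(2,K/K').
$$

Fix such $\mu$ and $p$. For small $\delta>0$, take $\chi\in C_b^\infty(\mathbb R)$ with $\chi(s)=s$ on $[-2\delta,2\delta]$, $|\chi|\le3\delta$ and $|\chi'|\le1$. Define

$$
q(t,y)\triangleq\chi(\theta(t)p(y)),\qquad\sigma(t,x,y)\triangleq\Sigma(t,x,q(t,y)),
$$

with $\sigma=\sigma_0$ off the support of $\theta$. By (2.6), with $C$ independent of $\delta$,

$$
|\sigma-\sigma_0|+|\sigma_x|+|\sigma_{xx}|\le C\delta,\qquad|\sigma_y|+|\sigma_{xy}|\le C\theta(t), \tag{4.1}
$$

and $|\sigma_y|\le(1+C\delta)K'\sup|p'|$. So the bounds in Theorem 4.1 hold for small $\delta$. We may also write $\sigma_y=\theta\hat\sigma$, where $\hat\sigma$ and its derivatives in $(x,y)$ are bounded by constants depending on $\delta$.

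Let $V_0$ be the cost with terminal function $\gamma$. By (2.2), $\nabla V_0(\xi)=\xi-\Phi(\xi)$, where

$$
\Phi(\xi)\triangleq\gamma(X_1)+\int_0^1\theta(t)\psi_t\,dt,\qquad\psi_t\triangleq\langle\hat\sigma(t,X_t,Y_t),\tilde Z_t\rangle,
$$

and $\tilde Z$ comes from (2.1) with terminal value $\eta\triangleq(\xi-\gamma(X_1))\gamma_x(X_1)$. None of these objects depends on $M$.

By Itô's formula and (2.6), $E\gamma(X_1)=v(0,0)+E\int_0^1q(t,Y_t)\,dt$. For $g=\gamma-M$ we therefore have

$$
V(\xi)=\tfrac12M^2-Mv(0,0)+M\,E\int_0^1[\theta(t)Y_t-q(t,Y_t)]\,dt+V_0(\xi).
$$

Suppose that

$$
\|\xi\|_\infty\le R+1\quad\text{and}\quad\theta(t)\|Y_t\|_\infty\le\delta\ \text{ for all }t. \tag{4.2}
$$

Then $q_y(t,Y_t)=\theta(t)(1-\mu Y_t)$, and so

$$
\nabla V(\xi)=(I+NA)\xi-\Phi(\xi),\qquad N\triangleq\mu M. \tag{4.3}
$$

Thus, as long as (4.2) holds, the large mismatch $M$ acts as a restoring force towards $\xi=0$. By Remark 2.3, an excursion of small probability can lower the cost, so we need to keep (4.2) almost surely. This calls for a bound on $\tilde Z$ that reproduces itself at each iteration with no loss of derivatives.

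### 4.2 Estimates for the Gradient

Let $D$ be the Malliavin derivative. For scalar or vector-valued $F\in\mathbb D^{1,2}$ denote

$$
[F]_s\triangleq(E_s|D_sF|^2)^{1/2},\qquad[F]\triangleq\operatorname*{ess\,sup}_{s,\omega}\,[F]_s,\qquad\|F\|_*\triangleq\|F\|_\infty+[F]. \tag{4.4}
$$

We use three standard facts; see [17, §§1.2–1.3].

(a) $D_sE_tF=1_{\{s\le t\}}E_tD_sF$. Hence $[E_tF]_s\le[F]_s$.

(b) An $L^2$-limit of a sequence bounded in $\mathbb D^{1,2}$ lies in $\mathbb D^{1,2}$, and the derivatives converge weakly. By convexity, the balls of $[\cdot]$ and of $\|\cdot\|_*$ are therefore closed in $L^2$.

(c) $F=EF+\int_0^1Z\,dW$ lies in $\mathbb D^{1,2}$ if and only if $Z\in L^2([0,1];\mathbb D^{1,2})$, and then $D_sF=Z_s+\int_s^1D_sZ_t\,dW_t$. Hence

$$
[F]_s^2=|Z_s|^2+E_s\int_s^1|D_sZ_t|^2dt. \tag{4.5}
$$

The following set is closed in $L^2$, and its elements satisfy (4.2):

$$
\mathcal K\triangleq\big\{\xi:\ \|\xi\|_*\le R,\quad\theta(t)\|E_t\xi\|_*\le\delta/2\ \text{ for all }t\big\}.
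$$

**Lemma 4.2** *For $\delta$ small enough there is $C_1$, independent of $M$, such that every $\xi\in\mathcal K$ satisfies*

$$
\|\gamma(X_1)\|_*\le R_0,\qquad|\psi_t|\le C_1,\qquad\int_s^1[\psi_t]_s^2\,dt\le C_1^2\quad\text{a.e.} \tag{4.6}
$$

*Moreover, for all $h,\hat h\in L^2(\mathcal F_1)$,*

$$
\big|E\{[\Phi(\xi+h)-\Phi(\xi)]\hat h\}\big|\le C_1\big(|h|_\theta\|\hat h\|+\|h\|\,|\hat h|_\theta\big). \tag{4.7}
$$

*Proof. Step 1.* The usual Picard argument shows that $X_t\in\mathbb D^{1,2}$ and, for $s\le t$,

$$
D_sX_t=\sigma(s,X_s,Y_s)+\int_s^t[\sigma_xD_sX_u+\sigma_yD_sY_u]\,dW_u .
$$

Thus $[X_t]_s$ is nondecreasing in $t$. By (4.1) and $\theta(u)[Y_u]\le\delta/2$,

$$
[X_1]_s\le\sup|\sigma_0|+C\delta+C\delta[X_1]_s .
$$

For small $\delta$ we get $[X_t]\le C_0$. This gives $\|\gamma(X_1)\|_*\le R_0$. It also gives $[\eta]\le C$ and $\|\sigma_x^*(t,X_t,Y_t)\|_*\le C\delta$, with $C$ independent of $\delta$.

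*Step 2.* By (2.1), $\tilde Z$ is the martingale integrand of $F\triangleq\eta+\int_0^1\sigma_x^*\tilde Z_t\,dt$. Put $F^0=0$ and

$$
F^{n+1}=\eta+\int_0^1\sigma_x^*Z_t^n\,dt,
$$

where $Z^n$ is the martingale integrand of $F^n$. For small $\delta$ this recursion is a contraction in $L^2$, so $F^n\to F$. By the product rule and (4.5),

$$
[F^{n+1}]_s\le[\eta]+C\delta\|Z^n\|_\infty+C\delta\Big(E_s\int_s^1|D_sZ^n_t|^2dt\Big)^{1/2}\le[\eta]+2C\delta[F^n].
$$

Fix $\delta$ so small that also $2C\delta\le1/2$. Then $[F^n]\le2[\eta]$ for all $n$, and (b) yields $[F]\le2[\eta]$. By (4.5), both $|\tilde Z_s|$ and $E_s\int_s^1|D_s\tilde Z_t|^2dt$ are bounded. The product rule now gives the bounds on $\psi$.

*Step 3.* Let primes denote the objects associated with $\xi+h$. From $|\sigma_y|\le C\theta$ we get $\sup_t\|X'_t-X_t\|\le C|h|_\theta$. Since $\xi-\gamma(X_1)$ is bounded, $\|\eta'-\eta\|\le C\|h\|$. Since $\tilde Z$ is bounded,

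$$
\|F'-F\|\le C\|h\|+\tfrac12\|F'-F\|,
$$

and so $E\int_0^1|\tilde Z'-\tilde Z|^2dt\le C\|h\|^2$. Writing

$$
\psi'-\psi=\langle\hat\sigma',\tilde Z'-\tilde Z\rangle+\langle\hat\sigma'-\hat\sigma,\tilde Z\rangle,
$$

we obtain $E\int_0^1|\psi'-\psi|^2dt\le C\|h\|^2$. Finally, as $\psi,\psi'$ are adapted,

$$
E\{[\Phi(\xi+h)-\Phi(\xi)]\hat h\}=E\{[\gamma(X_1')-\gamma(X_1)]\hat h\}+E\int_0^1\theta(\psi'_t-\psi_t)\hat h_t\,dt .
$$

The Cauchy-Schwarz inequality gives (4.7). ■

The next lemma says that the linear part of the iteration is well behaved in the norm $\|\cdot\|_*$.

**Lemma 4.3** *Let $\Pi$ be a polynomial that is nonnegative and nonincreasing on $[0,1]$, and let $\psi$ be adapted and satisfy (4.6). Then, with $C$ depending only on $C_1$ and $\theta$,*

$$
\|E_t\Pi(A)F\|_*\le2\Pi(m(t))\|F\|_*,\qquad\Big\|\Pi(A)\int_0^1\theta\psi_t\,dt\Big\|_*\le C\|\Pi\|_{L^2(0,1)}.
$$

*Proof.* By Fubini's theorem, $A(y+\int z\,dW)=y+\int mz\,dW$. In particular $A$ commutes with each $E_t$. The function $\pi(t)\triangleq\Pi(m(t))$ is nonnegative and nondecreasing, and integration by parts gives

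$$
E_t\Pi(A)F=\pi(t)E_tF-\int_0^tE_uF\,d\pi(u).
$$

By (a), the operator $E_t\Pi(A)$ therefore multiplies each of $\|\cdot\|_\infty$ and $[\cdot]_s$ by at most $2\pi(t)$. This proves the first estimate.

Since $\Pi(A)\psi_t=E_t\Pi(A)\psi_t$, the same bounds, (4.6) and the Cauchy-Schwarz inequality give

$$
\Big\|\Pi(A)\int_0^1\theta\psi_t\,dt\Big\|_*\le4C_1\Big(\int_0^1\theta^2\pi^2dt\Big)^{1/2}.
$$

The second estimate follows because $\theta$ is bounded and $\theta\,dt=-dm$. ■

### 4.3 The Iterates

*Proof of Theorem 4.1.* Let $r_0\triangleq\min\{1/2,\ \delta/(8\sup\theta)\}$. Assume $\|\xi_0\|_*\le r_0$ and $0<\lambda_k\le(1+N)^{-1}$. The lower bounds imposed on $N$ below do not depend on $k$, $\xi_0$ or the steps.

*Step 1. All iterates lie in $\mathcal K$.* Clearly $\xi_0\in\mathcal K$. Suppose $\xi_0,\dots,\xi_{k-1}\in\mathcal K$, and put

$$
\Pi_j(m)\triangleq\prod_{i=j}^{k-1}\big(1-\lambda_i(1+Nm)\big),\qquad0\le j\le k .
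$$

These polynomials satisfy the hypotheses of Lemma 4.3. By (4.3),

$$
\xi_k=\Pi_0(A)\xi_0+\sum_{j<k}\lambda_j\Pi_{j+1}(A)\Phi(\xi_j).
$$

We need two bounds on the weights. First, by telescoping,

$$
\sum_{j<k}\lambda_j\Pi_{j+1}(m)=\frac{1-\Pi_0(m)}{1+Nm}\le\frac1{1+Nm}.
$$

Second, let $\tau_j=\sum_{j<i<k}\lambda_i$. For $\tau\in[\tau_j,\tau_j+\lambda_j]$ we have $\Pi_{j+1}(m)\le e^{1-\tau(1+Nm)}$. These intervals do not overlap, so

$$
\sum_{j<k}\lambda_j\|\Pi_{j+1}\|_{L^2(0,1)}\le\int_0^\infty\frac{e^{1-\tau}}{\sqrt{2N\tau}}\,d\tau\le\frac C{\sqrt N}.
$$

Lemmas 4.2 and 4.3 now yield

$$
\|E_t\xi_k\|_*\le2r_0+\frac{2R_0}{1+Nm(t)}+\frac C{\sqrt N}. \tag{4.8}
$$

For large $N$ the right side is at most $R$. Next, $m(t)>0$ wherever $\theta(t)>0$, so $\theta/(1+Nm)\to0$ uniformly as $N\to\infty$, by Dini's theorem. As $2r_0\theta\le\delta/4$, (4.8) gives $\theta(t)\|E_t\xi_k\|_*\le\delta/2$ for large $N$. Thus $\xi_k\in\mathcal K$.

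*Step 2. The iteration contracts in $L^2$.* Denote $|h|_N^2\triangleq\|h\|^2+N|h|_\theta^2\le(1+N)\|h\|^2$. Let $\xi\in\mathcal K$, let $\xi+h$ satisfy (4.2), and put $H\triangleq\nabla V(\xi+h)-\nabla V(\xi)$. The right side of (4.7) is at most $C_1N^{-1/2}|h|_N|\hat h|_N$. For $N\ge100C_1^2$, (4.3) therefore gives

$$
E\{Hh\}\ge\tfrac9{10}|h|_N^2,\qquad\|H\|\le\tfrac{11}{10}\sqrt{1+N}\,|h|_N. \tag{4.9}
$$

Hence, for $0<\lambda\le(1+N)^{-1}$,

$$
\|h-\lambda H\|^2\le\|h\|^2-\lambda\big(\tfrac95-\tfrac{121}{100}\big)|h|_N^2\le\big(1-\tfrac\lambda2\big)\|h\|^2. \tag{4.10}
$$

*Step 3. Conclusion.* Run (1.3) from $0$ with the constant step $(1+N)^{-1}$. By Step 1, we may apply (4.10) to consecutive iterates, so they converge in $L^2$ to some $\xi^*\in\mathcal K$. By (4.9), $\nabla V$ is continuous on $\mathcal K$, and thus $\nabla V(\xi^*)=0$. Comparing any admissible sequence of iterates with $\xi^*$ in (4.10) proves (1.6).

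If $\|h\|_\infty\le r_0$, then $\xi^*+sh$ satisfies (4.2) for $0\le s\le1$. By (4.9),

$$
V(\xi^*+h)-V(\xi^*)=\int_0^1E\{\nabla V(\xi^*+sh)h\}\,ds\ge\tfrac9{20}\|h\|^2,
$$

which implies (1.5).

Finally, $|\xi_k|\le R$ and $|\gamma|\le R$, so $\xi_k-g(X_1^k)\ge M-2R$. The solution of (1.1) has $Y_0\le\sup g\le R-M$. Taking $M_0>2R$, we obtain (1.7). ■

**Example 4.4** Let $d=2$, $\sigma_0=I$ and

$$
\gamma(x)=\cos x_1+\cos x_2+\cos(x_1+x_2).
$$

Then $v_{xx}$ is a combination of three linearly independent matrices, whose coefficients are nonzero multiples of the three cosines. These cosines have no common zero, so $\rho>0$. By Theorem 4.1 with $K$ large, the method fails for a trigonometric terminal function and a diffusion matrix that is uniformly as close to the identity as we wish.

## 5 Approaching the Threshold

In Theorem 4.1, $\kappa$ can be brought below any number larger than $L_\gamma/\int_0^1\rho\,dt$. Theorem 1.3 therefore follows from the next lemma; for $d>3$ we append coordinates on which $\gamma$ does not depend.

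**Lemma 5.1** *Let $d\in\{2,3\}$ and let $\varepsilon>0$ be small. There exist $\gamma,\sigma_0$ as in (2.5) such that*

$$
\int_0^1\rho\,dt\ge\frac{(1-\varepsilon)(1-2\varepsilon)}{\sqrt{1+\varepsilon}},\qquad L_\gamma\le\begin{cases}2+\varepsilon,&d=2,\\1+2\varepsilon,&d=3.\end{cases}
$$

*Proof.* We use a sawtooth in $x_2$. Away from its corners, $v_x$ performs the tangential motion of Example 2.2. Near the corners, a corrector keeps the Hessian from vanishing.

*Step 1. The construction.* Let $\mathcal N$ be a standard normal variable, and fix $\tau>0$ with $2P(|\mathcal N|\ge1/(2\tau))\le\varepsilon$. Let $s(x_2)\triangleq\operatorname{dist}(x_2,2\varepsilon\mathbb Z)$ and $w_j\triangleq\varepsilon\beta^j$ for $1\le j\le J$. We shall choose first $\beta\in(0,1/4]$ small, and then $J$ large. Fix a nonzero $\varphi\in C_c^\infty(1,2)$ with $\varphi\ge0$ and $\varphi+|\varphi'|\le\varepsilon$. Define

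$$
f(x)\triangleq(1+s(x_2))\sin x_1+H,\qquad H\triangleq\begin{cases}s(x_2),&d=2,\\[4pt]\displaystyle\sum_{j=1}^J\sum_{n\in\mathbb Z}w_j\,\varphi\Big(\frac{x_2-n\varepsilon}{w_j}\Big)\cos\frac{x_3}{w_j},&d=3.\end{cases}
$$

The first term of $f$ is $(1+\varepsilon)$-Lipschitz. For $d=3$ the summands of $H$ have disjoint supports, so $H$ is $\varepsilon$-Lipschitz. Thus $f$ satisfies the required Lipschitz bound in both cases.

Let $I_j\triangleq[(j-1)/J,(j-\varepsilon)/J]$. Choose a smooth $\omega:[0,1]\to(0,\infty)$ with $\omega'<0$ that decreases exponentially from $2\tau w_j$ to $\tau w_j$ on $I_j$. This is possible because $2w_{j+1}<w_j$. Put $b\triangleq\sqrt{-(\omega^2)'}$. Since $|\omega'/\omega|\ge J\log2$ on $I_j$,

$$
b\ge\tau w_j\sqrt J\quad\text{on }I_j. \tag{5.1}
$$

Let $\sigma_0$ be $\operatorname{diag}(a,b)$ or $\operatorname{diag}(a,b,b)$, with $a$ from (2.4). A subscript $\omega$ will denote Gaussian convolution, with standard deviation $\omega$, in the variables other than $x_1$. Set $\gamma\triangleq f_{\omega(1)}\in C_b^\infty$. Then $L_\gamma\le L_f$, and

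$$
v(t,x)=\Lambda(t)\big(1+s_{\omega(t)}(x_2)\big)\sin x_1+H_{\omega(t)} .
$$

Fix $t\in I_j\cap[0,1-\varepsilon]$ and write $\omega=\omega(t)=\varsigma w_j$, where $\varsigma\in[\tau,2\tau]$. Such times form a set of measure at least $1-2\varepsilon$. It therefore suffices to show that $|\Theta(t,x)|\ge(1-\varepsilon)/\sqrt{1+\varepsilon}$ for all $x$.

*Step 2. Away from the corners.* If $\operatorname{dist}(x_2,\varepsilon\mathbb Z)\ge w_j$, then $|s_\omega'(x_2)|\ge1-\varepsilon$ by the choice of $\tau$. The first column of $\Theta$ contains the entries $-a\Lambda(1+s_\omega)\sin x_1$ and $a\Lambda s'_\omega\cos x_1$. The claim follows from (2.4).

*Step 3. Near a corner, $d=2$.* Let $x_2=n\varepsilon+w_ju$ with $|u|\le1$. From here on, $c>0$ depends only on $\varepsilon$, $\tau$ and $\varphi$. Let $G_\varsigma$ be the centered Gaussian density with standard deviation $\varsigma$. Since $s''=2\sum_l(-1)^l\delta_{l\varepsilon}$,

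$$
w_j|s''_\omega(x_2)|\ge2G_\varsigma(u)-2\sum_{l\ne0}G_\varsigma(u-l\beta^{-j})\ge c
$$

for small $\beta$. Now $v_{x_2x_2}=(1+\Lambda\sin x_1)s_\omega''$ and $\Lambda(t)\le(1+\varepsilon)^{-1/2}$. By (5.1), $|\Theta|\ge b|v_{x_2x_2}|\ge c\sqrt J$, which exceeds $1$ for large $J$.

*Step 4. Near a corner, $d=3$.* In the variables $x_2=n\varepsilon+w_ju$ and $x_3=w_jz$ we have

$$
H/w_j=\varphi(u)\cos z+\hat H(u,z),
$$

where $\hat H$ is $\varepsilon$-Lipschitz and vanishes for $2\beta<|u|<1/(2\beta)$. Put one derivative on $\hat H$ and one on the Gaussian kernel. This shows that the Hessian of $\hat H_\varsigma$ tends to $0$ as $\beta\to0$, uniformly in $j,J,n,z$, in $|u|\le1$ and in $\varsigma\in[\tau,2\tau]$.

The convolution of the main term is $e^{-\varsigma^2/2}\varphi_\varsigma(u)\cos z$. Its derivatives $(\partial_u\partial_z,\partial_z^2)$ equal

$$
-e^{-\varsigma^2/2}\big(\varphi'_\varsigma(u)\sin z,\ \varphi_\varsigma(u)\cos z\big).
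$$

Both $\varphi_\varsigma$ and $\varphi_\varsigma'$ are strictly positive on $[-1,1]$, because $\varphi\ge0$ is supported to the right of $1$. By compactness, the norm of this vector is bounded below. Hence, for small $\beta$ and $|u|\le1$,

$$
w_j\,|(v_{x_2x_3},v_{x_3x_3})|\ge c .
$$

By (5.1), $|\Theta|\ge c\sqrt J\ge1$ for large $J$. This proves the lemma, and with it Theorem 1.3. ■
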